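\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bG}{\mathbb{G}}
\newcommand{\bH}{\mathbb{H}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}

\title{Growth models with a priced externality:\\ a curvature criterion for uniqueness under all concave technologies}
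\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study mean-field games in which countries interact through a pollution stock $p$, driven by their aggregate emissions and by a common noise, and in which $p$ acts on payoffs through a price $D(p)$ per unit of emission. We determine when the equilibrium is unique for every strongly concave technology and every horizon. The data are smooth and $D$ is increasing. There is either a single stock, or several stocks, each fed by its own emission, with a bounded and uniformly elliptic noise. In this setting, uniqueness for all technologies holds if and only if $\nabla D$ is symmetric and the dynamics of $p$ has Bakry--\'Emery curvature at least $-\rho/2$ in the metric $\nabla D$, where $\rho$ is the discount rate. Under this condition a strong equilibrium exists and there is no other weak equilibrium. If it fails at one point, we construct an economy with a deterministic, time-dependent technology that has two strong equilibria. In particular, common noise can destroy uniqueness: for a linear price, a decay rate $\lambda$ and a proportional volatility $\nu$, all economies have a unique equilibrium exactly when $\nu^2\le\rho+2\lambda$. The uniqueness proof compares two equilibria after rotating the common noise of one of them.
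\end{abstract}

\section{Introduction}

Mean-field games (MFGs), introduced by Lasry and Lions \cite{LL} and by Huang, Malham\'e and Caines \cite{HMC}, describe the Nash equilibria of large populations. They may have several equilibria \cite{BF}, and uniqueness is usually obtained from a short horizon or from a monotonicity condition. Common noise is generally expected to help. It restores uniqueness in linear-quadratic games \cite{Foguen}, in finite-state games \cite{BCCD} and under infinite-dimensional forcing \cite{Delarue}, and a large noise does so in games with a major player \cite{DM}. Frankel and Pauzner \cite{FP} had found a similar effect in dynamic coordination games.

In environmental economics the common noise usually acts on an external variable, such as a carbon stock, whose drift depends on the population. Bertucci and Meynard \cite{BM1,BM2} proved that the corresponding master equations are well posed under joint monotonicity conditions. A\"id, Federico, Ferrari and Rodosthenous \cite{AFFR} obtained uniqueness in an investment game with climate damage by a shooting argument, without common noise. Lavigne, Petit and Warin \cite{LPW} introduced a multi-sector growth model with a noisy externality. They proved weak existence in general, and uniqueness under a contraction condition or under a monotonicity condition in which the externality is measured by a constant matrix. They also observed that both conditions become harder to satisfy as the common noise grows.

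All these conditions are only sufficient, so two questions remain. Pollution that makes polluting more costly is a negative feedback: when does this feedback force the equilibrium to be unique? And is the adverse effect of noise in \cite{LPW} a property of the game, or only of the proofs?

In this paper we answer both questions for games in which the externality acts as a price. The stock follows
\[
\dd p_t=(b(p_t)+e_t)\,\dd t+\gamma(p_t)\,\dd B_t ,
\]
where $e$ is the aggregate emission and $B$ is the common noise, and each country pays $D(p_t)$ per unit that it emits. The price may be a damage borne by polluting capital, or a carbon tax indexed on the stock. We separate the \emph{climate module}, made of $b$, $\gamma$, $D$, the discount rate $\rho$ and the range $E$ of aggregate emissions, from the \emph{economy}, made of the technology, the individual shocks and the horizon. We then ask which climate modules give a unique equilibrium in every concave economy.

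\paragraph{Contributions.}
Theorem \ref{thm:main} gives a necessary and sufficient condition. It applies to smooth modules with an increasing price, either with one stock, or with several stocks and a bounded, uniformly elliptic noise (Section \ref{sec:ass}). Let $L_e$ be the generator of $p$ under a constant emission $e$, and set
\[
\Gamma(\psi,\chi)=\nabla\psi\cdot(\nabla D)^{-1}\nabla\chi,\qquad
\Gamma_2^e(\psi)=\tfrac12L_e\Gamma(\psi,\psi)-\Gamma(\psi,L_e\psi).
\]
The condition is that $\nabla D$ be symmetric and that $\Gamma_2^e\ge-\frac\rho2\Gamma$ for all $e\in E$. This is the curvature condition of Bakry and \'Emery \cite{BE}, for the metric defined by the price. When it holds, every economy has a strong equilibrium and no other weak equilibrium, whatever the horizon and the strength of the interaction. When it fails, some economy has two strong equilibria. To our knowledge, no such characterization was known for MFGs with common noise.

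It follows that the effect noticed in \cite{LPW} is real. Take $D(p)=p$, $b(p)=-\lambda p$ and $\gamma(p)=\nu p$. For every $\nu$ with $\nu^2>\rho+2\lambda$, there is an economy with two strong equilibria, although the same economy without common noise has a unique equilibrium from every initial stock (Corollary \ref{cor:noise}). We know of no earlier example in which common noise creates multiplicity in this sense. Negative feedback is also insufficient without noise, if the price steepens too fast or reacts to emissions with a lag (Section \ref{sec:app}).

From a mathematical point of view, each direction needs a new argument. For uniqueness we start from the exchange of strategies of Lasry and Lions, and we interpolate between the two equilibria, as in the differential passivity of control theory \cite{FSS}. With several stocks, driving both equilibria by the same noise does not give the sharp condition. However, payoffs depend on the noise only through $p$, so we may rotate the noise along the interpolation. The best rotation turns out to be dual to the worst Hessian in $\Gamma_2^e$. Such couplings come from stochastic differential geometry \cite{Kendall,ACT,Veysseire}, and the $\Gamma_2$ calculus for a metric unrelated to the generator is used in \cite{Baudoin,Monmarche}. Their use for comparing Nash equilibria appears to be new. The passage from weak to strong equilibria follows Carmona, Delarue and Lacker \cite{CDL}.

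For multiplicity, the difficulty is that the noise acts at all times and may select an equilibrium, as in \cite{FP}. We design an investment whose expected return is exactly zero, for every value of the stock, as long as nobody invests. When the others invest, It\^o's formula expresses this return through $-(\Gamma_2^e+\frac\rho2\Gamma)$. A lattice argument, in the spirit of submodular games \cite{Dianetti}, then gives a second equilibrium adapted to the common noise.

Our class of games does not contain that of \cite{LPW}. We do not treat the income effects that arise when damages sit inside a strictly concave utility, nor dynamics that are nonlinear in emissions. On the other hand, we allow time-dependent technologies and direct control of emissions, and the construction of two equilibria uses both.

\paragraph{Policy implication.}
Read $D$ as a tax schedule, chosen by a regulator who does not know the technologies of the countries. Theorem \ref{thm:main} describes the schedules that rule out self-fulfilling expectations. For one stock with decay rate $\lambda$ and no noise, the rule is that the slope $D'(p_t)$ must never be able to grow at a rate above $\rho+2\lambda$. In a linear climate model, a linear tax on a variable that lags behind emissions, such as temperature, never gives this guarantee.

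\paragraph{Structure of the paper.}
Section \ref{sec:not} fixes the notations and Section \ref{sec:model} describes the model. Section \ref{sec:math} states and proves the characterization. Section \ref{sec:app} applies it to specified climate modules.

\section{Notations}\label{sec:not}

For a vector field $D$, $\nabla D=(\partial_jD_i)_{i,j}$ is its Jacobian matrix. For a vector $v$, $\partial_v=v\cdot\nabla$. Differential operators act on vectors and matrices entry by entry. The columns of $\gamma$ are $\gamma_1,\dots,\gamma_d$. Given a positive definite matrix $G$, we write $|v|_G^2=v^\top Gv$ for a vector and $\|X\|_G^2=\Tr(X^\top GX)$ for a matrix. We abbreviate $\Gamma(\psi,\psi)$ to $\Gamma(\psi)$. The letter $C$ denotes a constant that may change from line to line.

\paragraph{Filtrations.}
Filtrations are completed. A filtration $\bG=(\cG_t)$ is \emph{immersed} in a larger filtration $\bH=(\cH_t)$ if $\cH_t$ and $\cG_T$ are conditionally independent given $\cG_t$, for all $t$. In this case every $\bG$-Brownian motion is an $\bH$-Brownian motion.

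\section{Investment model with a priced externality}\label{sec:model}

\paragraph{Stochastic context.}
The individual randomness lives on a space $(\Omega^1,\mathbb F^1,\mathbb P^1)$, generated by an initial capital $\kappa$ and an independent Brownian motion $W$. The common randomness lives on a space $(\Omega^0,\bG,\mathbb P^0)$ carrying a $d$-dimensional $\bG$-Brownian motion $B$. We write $\E^1$ and $\E$ for the two expectations.

\subsection{Representative country}

\paragraph{Capital dynamics.}
Given a horizon $T>0$, a country chooses a control $a_t\in A\subset\R^m$, which may include investments and abatement decisions. Its capital $k_t\in\R^n$ follows
\[
\dd k_t=(\Theta_ta_t-\delta k_t)\,\dd t+\sigma(k_t)\,\dd W_t,\qquad k_0=\kappa ,
\]
and it emits $\phi(t,k_t,a_t)\in\R^d$.

\paragraph{Plans.}
Let $\cA$ be the set of $\mathbb F^1$-progressively measurable $A$-valued processes. It is a subset of the separable Hilbert space $L^2([0,T]\times\Omega^1;\R^m)$, whose norm is denoted by $\|\cdot\|$. For $a\in\cA$ set
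\[
\cF(a)=\E^1\Big[\int_0^Te^{-\rho t}f(t,k_t,a_t)\,\dd t+e^{-\rho T}g(k_T)\Big],\qquad
\cE_t(a)=\E^1[\phi(t,k_t,a_t)].
\]
A \emph{$\bG$-plan} is a random variable $\alpha:\Omega^0\to\cA$ such that $\alpha\ind_{[0,t]}$ is $\cG_t$-measurable for every $t$. Plans are the usual controls adapted to both sources of randomness, seen as functions of the common one. The process $\cE(\alpha)$ is the conditional mean of emissions given the common information.

\paragraph{Objective of each country.}
Given an externality process $p$, the country maximizes
\[
J[p](\alpha)=\E\Big[\cF(\alpha)-\int_0^Te^{-\rho t}D(p_t)\cdot\cE_t(\alpha)\,\dd t\Big].
\]

\begin{example}
Take a brown capital $k^1$ and a green capital $k^2$ with the dynamics of \cite{LPW}. Let $\phi=k^1$ and $f=F(k)-a^1-a^2-\sum_ia^i\ln a^i$, with $F$ concave and $A$ a compact convex subset of $\R_+^2$. Then $D(p)$ is the cost of operating one unit of brown capital. This is the coupling used in the simulations of \cite{LPW}, here with a linear utility.
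\end{example}

\subsection{Externality and equilibrium}

\paragraph{Externality.}
Given an adapted emission process $e$, the externality solves
\begin{equation}\label{eq:p}
\dd p_t=(b(p_t)+e_t)\,\dd t+\gamma(p_t)\,\dd B_t ,
\end{equation}
starting from a deterministic point $p_0$. We write $p[\alpha]$ for the solution with $e=\cE(\alpha)$.

\begin{definition}
A \emph{weak equilibrium} consists of a space $(\Omega^0,\bG,\mathbb P^0)$, a $\bG$-Brownian motion $B$ and a $\bG$-plan $\alpha$ that maximizes $J[p[\alpha]]$ among all $\bG$-plans. It is \emph{strong} if $\alpha$ is adapted to the filtration of $B$.
\end{definition}

An equilibrium remains one if $\bG$ is replaced by the filtration generated by $(B,\alpha)$. We therefore identify it with the law of $(B,\alpha)$. Two strong equilibria with the same law are the same function of $B$.

\section{Mathematical analysis}\label{sec:math}

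Section \ref{sec:ass} states the assumptions and the main theorem. Section \ref{sec:dual} rewrites the curvature condition in terms of couplings. Sections \ref{sec:ex} and \ref{sec:uni} prove existence and uniqueness, and Section \ref{sec:mult} proves the converse.

\subsection{Assumptions and main result}\label{sec:ass}

\paragraph{Assumptions on the climate module.}
The discount rate is $\rho\ge0$. The set $E\subset\R^d$ is compact and convex, with non-empty interior. The state space $U\subset\R^d$ is open and convex.
\begin{itemize}
\item[$i)$] The maps $b,D:U\to\R^d$ and $\gamma:U\to\R^{d\times d}$ are $C^\infty$, with bounded derivatives of orders one to three. For $E$-valued emissions, solutions of \eqref{eq:p} that start in $U$ stay in $U$.
\item[$ii)$] The price is increasing: $\nabla D+\nabla D^\top$ is positive definite at every point.
\item[$iii)$] If $d\ge2$, then $U=\R^d$ and $\gamma$, $\gamma^{-1}$, $(\nabla D)^{-1}$ are bounded.
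\end{itemize}
When $d=1$ the noise may be degenerate or absent.

\paragraph{Assumptions on the economy.}
An \emph{economy} is a tuple $(T,\kappa,A,\Theta,\delta,\sigma,\phi,f,g)$, in any dimensions $n$ and $m$, with the following properties.
\begin{itemize}
\item[$i)$] $A$ is compact and convex, $\kappa$ is square integrable, $\Theta$ is a bounded measurable function of time, $\delta$ is a matrix and $\sigma$ is linear. A closed convex set $K\subset\R^n$ contains $k_t$ for all controls.
\item[$ii)$] $\phi$ is affine in $(k,a)$, with bounded measurable coefficients, and $\cE(a)$ is $E$-valued for every $a\in\cA$.
\item[$iii)$] $f$ and $g$ are measurable, continuous in $(k,a)\in K\times A$, and have at most quadratic growth. For some $\theta>0$, the functions $g$ and $f(t,k,a)+\frac\theta2|a|^2$ are concave in $(k,a)$.
\end{itemize}
The data of an economy do not depend on the common noise.

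We give $\cA$ the weak topology, for which it is compact and metrizable. The capital is an affine and Lipschitz function of the control. Hence $\cE:\cA\to L^2([0,T];\R^d)$ is affine and Lipschitz, and so weakly continuous. The functional $\cF$ is bounded, continuous for the norm and strongly concave, and so weakly upper semicontinuous. If $\alpha$ maximizes $J[p]$ on a convex set of plans, then for every $\beta$ in this set
\begin{equation}\label{eq:strong}
J[p](\beta)\le J[p](\alpha)-\frac{\theta_T}2\,\E\|\beta-\alpha\|^2,\qquad \theta_T=\theta e^{-\rho T}.
\end{equation}

\paragraph{The curvature condition.}
For $e\in E$ let
\[
L_e\psi=(b+e)\cdot\nabla\psi+\tfrac12\Tr(\gamma\gamma^\top\nabla^2\psi),
\]
and define $\Gamma$ and $\Gamma_2^e$ as in the introduction. The condition is
\begin{equation}\label{C}\tag{C}
\nabla D\ \text{ is symmetric, and }\quad \Gamma_2^e(\psi)+\frac\rho2\,\Gamma(\psi)\ge0\ \text{ on } U
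\quad\text{for all } e\in E,\ \psi\in C_c^\infty(U).
\end{equation}

\begin{theorem}\label{thm:main}
For a climate module satisfying the above assumptions, the following are equivalent.
\begin{itemize}
\item[(a)] Condition \eqref{C} holds.
\item[(b)] For every economy and every $p_0\in U$, there is exactly one weak equilibrium, and it is strong.
\item[(c)] For every economy and every $p_0\in U$, there is at most one strong equilibrium.
\end{itemize}
\end{theorem}

Clearly (b) implies (c). Propositions \ref{prop:ex} and \ref{prop:uni} show that (a) implies (b), and Proposition \ref{prop:mult} shows that (c) implies (a).

\subsection{Dual form of the curvature condition}\label{sec:dual}

In this section $G=\nabla D$ is symmetric. Set $M=G^{-1}$ and $G_l=\partial_{\gamma_l}G$. For $q\in\R^d$ and a skew-symmetric matrix $R$, let $\zeta_1,\dots,\zeta_d$ be the columns of $\partial_q\gamma+\gamma R$, and define
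\begin{equation}\label{eq:Q}
\cQ_e(p,q,R)=q^\top(L_eG)q+2q^\top G\,\partial_qb+\sum_{l=1}^d\big(|\zeta_l|_G^2+2q^\top G_l\zeta_l\big).
\end{equation}
As we shall see, this is the drift of the squared length of an infinitesimal perturbation $q$ of the stock, when the noise is perturbed by the infinitesimal rotation $R$.

\begin{lemma}\label{lem:dual}
If \eqref{C} holds, there is a skew-symmetric matrix $R^*(p,q)$, linear in $q$, such that
\[
|R^*(p,q)|\le C|q|,\qquad |R^*(p,q)-R^*(p',q)|\le C|q|\,|p-p'|,
\]
and, for all $p\in U$, $e\in E$, $q\in\R^d$ and skew-symmetric $R$,
\begin{equation}\label{eq:dual}
\cQ_e(p,q,R)\le\rho|q|_G^2+\|\gamma(p)(R-R^*(p,q))\|_G^2 .
\end{equation}
If $d=1$, then \eqref{C} is equivalent to
\begin{equation}\label{eq:1d}
\tfrac12\gamma^2D'''+(b+e+2\gamma\gamma')D''+\big(2b'+(\gamma')^2-\rho\big)D'\le0\quad\text{on } U\times E .
\end{equation}
\end{lemma}

\begin{proof}
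\textit{Step 1: An identity.}
At a point $p$, let $\xi=\nabla\psi$, $S=\nabla^2\psi$ and $q=M\xi$. Any vector $q$ and any symmetric matrix $S$ arise in this way. We have $\partial_{\gamma_l}M=-MG_lM$ and $L_eM=-M(L_eG)M+\sum_lMG_lMG_lM$. The product rule gives
\begin{align*}
L_e\Gamma(\psi)&=-q^\top(L_eG)q+2q\cdot L_e\nabla\psi+\sum_l\big(|G_lq|_M^2+|S\gamma_l|_M^2-2MG_lq\cdot S\gamma_l\big),\\
\Gamma(\psi,L_e\psi)&=q\cdot L_e\nabla\psi+q^\top G\,\partial_qb+\sum_l\partial_q\gamma_l\cdot S\gamma_l .
\end{align*}
Let $V$ be the matrix with columns $MG_lq+\partial_q\gamma_l$, and let
\[
Z=q^\top(L_eG)q+2q^\top G\,\partial_qb-\sum_l|G_lq|_M^2 .
\]
Completing squares, we find
\[
2\Gamma_2^e(\psi)=-Z+\|MS\gamma-V\|_G^2-\|V\|_G^2,\qquad \cQ_e(p,q,R)=Z+\|V+\gamma R\|_G^2 .
\]
Therefore
\begin{equation}\label{eq:id}
2\Gamma_2^e(\psi)+\cQ_e(p,q,R)=\|MS\gamma-V\|_G^2+\|V+\gamma R\|_G^2-\|V\|_G^2 .
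\end{equation}

\noindent\textit{Step 2: The case $d\ge2$.}
The spaces $\{MS\gamma:S\text{ symmetric}\}$ and $\{\gamma R:R\text{ skew-symmetric}\}$ are orthogonal for $\|\cdot\|_G$, because $\Tr(\gamma^\top S\gamma R)=0$. Since $\gamma$ is invertible, their dimensions add up to $d^2$. Hence $V=MS^*\gamma-\gamma R^*$ for a unique pair $(S^*,R^*)$, and the right-hand side of \eqref{eq:id} equals
\[
\|M(S-S^*)\gamma\|_G^2+\|\gamma(R-R^*)\|_G^2 .
\]
Choose $S=S^*$. Since $\Gamma(\psi)=|q|_G^2$, condition \eqref{C} gives \eqref{eq:dual}. With $N=\gamma^\top G\gamma$, the matrix $R^*$ solves
\[
NR^*+R^*N=V^\top G\gamma-\gamma^\top GV .
\]
The matrix $N$ is uniformly positive definite, and for $|q|\le1$ all the coefficients of this equation are bounded and Lipschitz in $p$. This proves the bounds on $R^*$.

\medskip
\noindent\textit{Step 3: The case $d=1$.}
Here $R=R^*=0$, and \eqref{eq:1d} is the inequality $\cQ_e\le\rho|q|_G^2$. The right-hand side of \eqref{eq:id} is $G(MS\gamma-V)^2\ge0$, so \eqref{eq:1d} implies \eqref{C}. Conversely, this square vanishes for some $S$ if $\gamma(p)\ne0$, and also if $\gamma(p)=\gamma'(p)=0$. At such points \eqref{C} implies \eqref{eq:1d}. Any other point is a limit of points where $\gamma\neq0$, and we conclude by continuity.
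\end{proof}

\subsection{Existence of a weak equilibrium}\label{sec:ex}

The next result does not use \eqref{C}. Its proof is the discretization argument of \cite{CDL}, which is short in our setting.

\begin{proposition}\label{prop:ex}
For every economy and every $p_0\in U$, there is a weak equilibrium.
\end{proposition}

\begin{proof}
\textit{Step 1: Finite information.}
Extend $b$, $\gamma$ and $D$ to Lipschitz maps on $\R^d$. On the Wiener space, choose continuous adapted processes $B^j$, each with finitely many possible paths, that converge to $B$ uniformly in probability. One may round off $B$ on a time grid and interpolate with a delay of one step. The plans adapted to $B^j$ form a convex and weakly compact set $\mathcal K_j$.

For $\alpha\in\mathcal K_j$, let $\mathcal T(\alpha)$ be the maximizer of $J[p[\alpha]]$ on $\mathcal K_j$. If a sequence converges weakly in $\mathcal K_j$, then the cumulated emissions $\int_0^\cdot\cE_t(\alpha)\dd t$ converge uniformly, so the processes $p[\alpha]$ converge in $L^2$. By \eqref{eq:strong}, the images under $\mathcal T$ converge in norm. The Schauder--Tychonoff theorem gives a fixed point $\alpha^j$. Set $p^j=p[\alpha^j]$.

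\medskip
\noindent\textit{Step 2: Passage to the limit.}
Emissions are bounded, so the processes $p^j$ are tight and have uniformly bounded moments. Along a subsequence, $(B,B^j,\alpha^j,p^j)$ converges in law to some $(B,B,\alpha,p)$. The restriction $a\mapsto a\ind_{[0,t]}$ is weakly continuous. Hence the increments of $B$ after time $t$ remain independent of $(B,\alpha,p)$ before time $t$. By the convergence theorem for stochastic integrals \cite[Theorem 2.2]{KP}, $p$ solves \eqref{eq:p} with $e=\cE(\alpha)$. Thus $p=p[\alpha]$. Let $\bG$ be the filtration generated by $(B,\alpha)$.

\medskip
\noindent\textit{Step 3: Optimality.}
The map $(p,a)\mapsto\int_0^Te^{-\rho t}D(p_t)\cdot\cE_t(a)\dd t$ is jointly continuous, and $\cF$ is bounded and upper semicontinuous. Therefore $J[p](\alpha)\ge\limsup_jJ[p^j](\alpha^j)$.

Consider a plan $\beta(B,\alpha)$ that is piecewise constant in time, whose value on each interval is a norm-continuous function of $(B,\alpha)$ restricted to the preceding intervals. Such plans are dense in $L^2$ among $\bG$-plans: take delayed time averages, approximate them by continuous functions, and project onto $A$. Since $\beta(B^j,\alpha^j)\in\mathcal K_j$,
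\[
J[p](\alpha)\ge\limsup_jJ[p^j]\big(\beta(B^j,\alpha^j)\big)=J[p]\big(\beta(B,\alpha)\big).
\]
By density, $\alpha$ maximizes $J[p]$.
\end{proof}

\subsection{Uniqueness under the curvature condition}\label{sec:uni}

\begin{proposition}\label{prop:uni}
Assume \eqref{C}. For every economy and every $p_0\in U$, there is at most one weak equilibrium, and it is strong.
\end{proposition}

\begin{proof}
Let $P^0$ and $P^1$ be the laws of two weak equilibria, possibly equal. Take a regular grid $t_j=j\tau$ of $[0,T]$, with $\tau\le1$. Constants below depend neither on $\tau$ nor on the interpolation parameter $s\in[0,1]$.

\medskip
\noindent\textit{Step 1: Construction of a coupling.}
We build pairs $(B^i,\alpha^i)$ with laws $P^i$, $i=0,1$, on a single space. Let $\bG^i$ be the filtration generated by $(B^i,\alpha^i)$, and $\bH=\bG^0\vee\bG^1$. We shall ensure that each $\bG^i$ is immersed in $\bH$. Set
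\[
e^s=(1-s)\cE(\alpha^0)+s\,\cE(\alpha^1),\qquad u=\cE(\alpha^1)-\cE(\alpha^0).
\]
The process $e^s$ is $E$-valued. At the same time we build $\bH$-Brownian motions $B^s$ and solutions of
\begin{equation}\label{eq:ps}
\dd p^s_t=(b(p^s_t)+e^s_t)\,\dd t+\gamma(p^s_t)\,\dd B^s_t,\qquad p^s_0=p_0,
\end{equation}
such that $s\mapsto p^s$ is of class $C^1$ in every $L^r$, $r<\infty$. We write $q^s=\partial_sp^s$, so that $q^s_0=0$.

Suppose that this has been done on $[0,t_j]$, and let $t\in(t_j,t_{j+1}]$. If $d=1$, set $R^s_t=0$. If $d\ge2$, let $\hat p^s$ solve $\frac{\dd}{\dd t}\hat p^s=b(\hat p^s)$ with $\hat p^s_{t_j}=p^s_{t_j}$, and set
\[
R^s_t=R^*(\hat p^s_t,q^s_{t_j}).
\]
Using a version that is measurable in $s$, define orthogonal matrices $O^s_t$ by
\[
\partial_sO^s_t=R^s_tO^s_t,\qquad O^0_t=I .
\]
They are $\cH_{t_j}$-measurable, and of class $C^1$ in $s$ in every $L^r$.

Draw the increments of $B^0$ on $[t_j,t_{j+1}]$ as a Brownian motion independent of $\cH_{t_j}$, and set $\dd B^s_t=O^s_t\,\dd B^0_t$. Then draw $\alpha^0\ind_{(t_j,t_{j+1}]}$ and $\alpha^1\ind_{(t_j,t_{j+1}]}$ independently of each other. For $\alpha^i$, use the conditional law under $P^i$ given $\alpha^i\ind_{[0,t_j]}$ and the path of $B^i$ on $[0,t_{j+1}]$.

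Given $\cH_{t_j}$, the rotation is deterministic. So the increments of $B^0$ and $B^1$ on the new interval are Brownian motions that generate the same filtration. In particular, the law of the new piece of $(B^i,\alpha^i)$ given $\cH_{t_j}$ is its law under $P^i$ given $\cG^i_{t_j}$. This shows that the marginals are correct.

Under $P^1$, the increments of the noise after time $t$ are independent of the past. Hence the law of $\alpha^1\ind_{(t_j,t]}$ given $\cH_{t_j}\vee\cG^0_{t_{j+1}}$ depends only on $\cH_{t_j}$ and on $B^1$ up to time $t$. It is therefore $\cH_{t_j}\vee\cG^0_t$-measurable. For every bounded $\cG^0_{t_{j+1}}$-measurable $X$, we obtain
\[
\E[X\mid\cH_t]=\E[X\mid\cH_{t_j}\vee\cG^0_t]=\E[X\mid\cG^0_t].
\]
The same holds with the indices exchanged. With the induction hypothesis, this proves immersion up to time $t_{j+1}$.

Each $B^s$ is thus an $\bH$-Brownian motion, and we can solve \eqref{eq:ps} up to $t_{j+1}$. Written with the driver $B^0$, this equation has an initial value and coefficients that are $C^1$ in $s$ in every $L^r$, and its coefficients have bounded derivatives in the state. Its solution is then $C^1$ in $s$ in every $L^r$, and the derivative solves the differentiated equation \cite[Section 2.8]{Krylov}:
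\begin{equation}\label{eq:qs}
\dd q^s_t=\big(\partial_{q^s_t}b(p^s_t)+u_t\big)\dd t+\big(\partial_{q^s_t}\gamma(p^s_t)+\gamma(p^s_t)R^s_t\big)\dd B^s_t .
\end{equation}
This completes the induction. The processes $p^0$ and $p^1$ are the externalities of the two equilibria.

\medskip
\noindent\textit{Step 2: Exchange of strategies.}
Let $\beta$ be an $\bH$-plan. By immersion, $\bar\beta=\E[\beta\mid\cG^i_T]$ is a $\bG^i$-plan. The process $p^i$ is $\cG^i_T$-measurable, $\cE$ is affine and $\cF$ is concave, so
\[
J[p^i](\beta)\le J[p^i](\bar\beta)\le J[p^i](\alpha^i).
\]
Thus $\alpha^i$ is optimal among all $\bH$-plans. Apply \eqref{eq:strong} with $\beta=\alpha^{1-i}$ for $i=0,1$, and add the two inequalities:
\begin{equation}\label{eq:exch}
\theta_T\,\E\|\alpha^1-\alpha^0\|^2\le-\E\int_0^Te^{-\rho t}\big(D(p^1_t)-D(p^0_t)\big)\cdot u_t\,\dd t .
\end{equation}

\noindent\textit{Step 3: The curvature estimate.}
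Let $\mathcal N=\E\int_0^T|u_t|^2\dd t$. We have $|\gamma(p^s_t)R^s_t|\le C|q^s_{t_j}|$, so \eqref{eq:qs} and Gr\"onwall's lemma give
\begin{equation}\label{eq:gron}
\sup_{t\le T}\E|q^s_t|^2\le C\mathcal N,\qquad \E|q^s_t-q^s_{t_j}|^2\le C\tau\mathcal N\quad\text{for } t\in[t_j,t_{j+1}].
\end{equation}
If $d\ge2$, then $\gamma$ and $e^s$ are bounded, so $\E[|p^s_t-\hat p^s_t|^2\mid\cH_{t_j}]\le C\tau$. The bounds on $R^*$ yield
\[
\E\big\|\gamma(p^s_t)\big(R^s_t-R^*(p^s_t,q^s_t)\big)\big\|_G^2
\le C\,\E\big[|q^s_t-q^s_{t_j}|^2+|q^s_{t_j}|^2|p^s_t-\hat p^s_t|^2\big]\le C\tau\mathcal N .
\]
If $d=1$, the left-hand side is zero.

By \eqref{eq:ps}, \eqref{eq:qs} and It\^o's formula, the drift of $(q^s_t)^\top G(p^s_t)q^s_t$ is
\[
\cQ_{e^s_t}(p^s_t,q^s_t,R^s_t)+2\,G(p^s_t)q^s_t\cdot u_t .
\]
All moments of $p^s$ and $q^s$ are finite, so the stochastic integrals are martingales. Using \eqref{eq:dual} and $q^s_0=0$, we get
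\[
0\le\E\big[e^{-\rho T}(q^s_T)^\top G(p^s_T)q^s_T\big]\le2\,\E\int_0^Te^{-\rho t}\,G(p^s_t)q^s_t\cdot u_t\,\dd t+C\tau\mathcal N .
\]
Now $G(p^s_t)q^s_t=\partial_sD(p^s_t)$, and $u$ does not depend on $s$. Integrating over $s\in[0,1]$ gives
\begin{equation}\label{eq:mono}
\E\int_0^Te^{-\rho t}\big(D(p^1_t)-D(p^0_t)\big)\cdot u_t\,\dd t\ge-C\tau\mathcal N .
\end{equation}

\noindent\textit{Step 4: Conclusion.}
Since $\cE$ is Lipschitz, $\mathcal N\le C\,\E\|\alpha^1-\alpha^0\|^2$. For a small enough $\tau$, which we now fix, \eqref{eq:exch} and \eqref{eq:mono} force $\alpha^0=\alpha^1$ almost surely. Then $\mathcal N=0$, and \eqref{eq:gron} gives $q^s=0$. Hence $O^s=I$ and $B^0=B^1$. This proves that $P^0=P^1$.

On each interval, the new pieces of $\alpha^0$ and $\alpha^1$ are equal, and they are independent given $\cH_{t_j}$ and the path of $B^0$ up to $t_{j+1}$. They are therefore functions of these data. By induction on $j$, the plan $\alpha^0$ is a function of $B^0$. Finally, $\alpha^0\ind_{[0,t]}$ and the past of $B^0$ are jointly independent of the increments of $B^0$ after $t$. So $\alpha^0$ is adapted to the filtration of $B^0$.
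\end{proof}

\subsection{Multiplicity when the curvature condition fails}\label{sec:mult}

\begin{proposition}\label{prop:mult}
Assume that \eqref{C} fails. There is $p_0\in U$ such that, for every small enough $T$, some economy with horizon $T$ has two strong equilibria with different externality processes. This economy has one type of capital and no idiosyncratic noise.
\end{proposition}

\begin{proof}
There are two cases. In the first, $\nabla D(p_0)$ is not symmetric for some $p_0$, and we let $e_0$ be any interior point of $E$. In the second, $\nabla D$ is symmetric everywhere, and $\Gamma_2^{e_0}(\psi_0)+\frac\rho2\Gamma(\psi_0)<0$ at some $p_0$, for some $\psi_0\in C_c^\infty(U)$ and $e_0\in E$. By continuity we may again take $e_0$ in the interior of $E$.

\medskip
\noindent\textit{Step 1: A reference dynamics and a test function.}
For $\eta>0$ set
\[
\Pi_0(y)=-e_0\cdot y+\eta\sqrt{1+|y|^2},\qquad \bar e(p)=-\nabla\Pi_0(D(p)).
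\]
Let $\mathsf B$ be the closed ball with centre $e_0$ and radius $\eta$. It contains the values of $\bar e$. Let $\bar L$ be the generator of \eqref{eq:p} under the feedback $e_t=\bar e(p_t)$, let $\bar p$ be the corresponding process started at $p_0$, and let $\bar\Gamma_2$ be defined with $\bar L$ in place of $L_e$. Fix $\eta$ so small that $\mathsf B\subset E$ and, in the second case, $\bar\Gamma_2(\psi_0)+\frac\rho2\Gamma(\psi_0)<0$ at $p_0$.

For $\psi\in C_c^\infty((T/2,T)\times U)$, define
\[
I(\psi)=\E\int_0^Te^{-\rho t}\Big[\nabla\psi\cdot(\nabla D^\top)^{-1}\nabla(\partial_t+\bar L-\rho)\psi\Big](t,\bar p_t)\,\dd t .
\]
We claim that, for every small $T$, there is $\psi$ with $I(\psi)>0$.

In the first case take $\psi(t,p)=\chi(p)\,z(t/T)\cdot p$. Here $\chi\in C_c^\infty(U)$ equals $1$ near $p_0$, and $z\in C_c^\infty((1/2,1);\R^d)$. As $T\to0$,
\[
I(\psi)\longrightarrow\int_0^1z(r)\cdot(\nabla D(p_0)^\top)^{-1}z'(r)\,\dd r .
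\]
The matrix in this integral is not symmetric, so the integral is non-zero for some closed curve $z$. It is positive for one of the two orientations of the curve.

In the second case take $\psi(t,p)=\varphi(t/T)\psi_0(p)$, with a non-zero $\varphi\in C_c^\infty((1/2,1))$. By definition of $\bar\Gamma_2$,
\[
\Gamma\big(\psi,(\partial_t+\bar L-\rho)\psi\big)=\tfrac12(\partial_t+\bar L-\rho)\Gamma(\psi)-\bar\Gamma_2(\psi)-\tfrac\rho2\Gamma(\psi).
\]
By It\^o's formula, the first term on the right does not contribute to $I(\psi)$. Therefore
\[
\frac{I(\psi)}T\longrightarrow-\big(\bar\Gamma_2(\psi_0)+\tfrac\rho2\Gamma(\psi_0)\big)(p_0)\int_0^1\varphi^2>0 .
\]
This proves the claim. We fix such $T$ and $\psi$.

\medskip
\noindent\textit{Step 2: The economy.}
The set $U$ is convex and $\nabla D+\nabla D^\top$ is positive definite, so $D$ is a diffeomorphism onto an open set. Define $h\in C_c^\infty((T/2,T)\times\R^d)$ by
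\[
h(t,D(p))=(\partial_t+\bar L-\rho)\psi(t,p),
\]
and $h(t,y)=0$ for $y\notin D(U)$. Set
\[
\Pi(t,k,y)=\Pi_0(y)+k\,h(t,y),\qquad
F(t,k,e)=\inf_{y\in\R^d}\{\Pi(t,k,y)+y\cdot e\},\quad e\in\mathsf B .
\]
For $\bar k>0$ small and $k\in[0,\bar k]$, the Hessian $\nabla_y^2\Pi$ is positive definite and bounded. Since $\Pi-\Pi_0$ is bounded, $-\nabla_y\Pi(t,k,\cdot)$ is a diffeomorphism from $\R^d$ onto the interior of $\mathsf B$. The function $F$ is smooth for $e$ in this interior. Near the boundary of $\mathsf B$ it equals $(\eta^2-|e-e_0|^2)^{1/2}$, so it is continuous. By Fenchel duality,
\begin{equation}\label{eq:fenchel}
\max_{e\in\mathsf B}\{F(t,k,e)-y\cdot e\}=\Pi(t,k,y),\qquad\text{with maximizer } e=-\nabla_y\Pi(t,k,y).
\end{equation}
The second derivative of $F$ in a direction $(\dot k,\dot e)$ is
\[
-(\dot e+\dot k\nabla_yh)^\top(\nabla_y^2\Pi)^{-1}(\dot e+\dot k\nabla_yh)\le-C^{-1}|\dot e+\dot k\nabla_yh|^2 .
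\]
As $\nabla_yh$ is bounded, $F-\frac\varepsilon2k^2$ is strongly concave in $(k,e)$ for every $\varepsilon>0$.

The control of a country is an investment rate and an emission rate, $a=(\iota,e)\in[0,2\bar k/T]\times\mathsf B$. We take
\[
\dd k_t=\ind_{\{t\le T/2\}}\,\iota_t\,\dd t,\quad k_0=0,\qquad \phi=e,\qquad
f=F(t,k,e)-\frac\varepsilon2(\iota^2+k^2),\qquad g=0 .
\]
This is an economy, with $K=[0,\bar k]$. It has no individual shocks, so by concavity we need only consider controls that depend on the common noise alone.

By \eqref{eq:fenchel}, a country facing $p$ emits $\bar e(p_t)-k_t\nabla_yh(t,D(p_t))$. It does not invest after $T/2$, and it chooses its capital path so as to maximize
\begin{equation}\label{eq:red}
\E\Big[k_{T/2}\int_{T/2}^Te^{-\rho t}h(t,D(p_t))\,\dd t\Big]-\mathcal C(k),\qquad
\mathcal C(k)=\frac\varepsilon2\,\E\int_0^Te^{-\rho t}(\dot k_t^2+k_t^2)\,\dd t .
\end{equation}
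Here $k$ ranges over the convex set $\mathcal K$ of adapted paths that start at $0$, satisfy $0\le\dot k\le2\bar k/T$, and are constant after $T/2$.

\medskip
\noindent\textit{Step 3: The return on capital.}
Suppose that all countries emit optimally and hold the capital $x$ at time $T/2$. Then $p=\bar p$ on $[0,T/2]$, and afterwards
\begin{equation}\label{eq:px}
\dd p_t=\big(b(p_t)+\bar e(p_t)-x\nabla_yh(t,D(p_t))\big)\dd t+\gamma(p_t)\,\dd B_t .
\end{equation}
This equation has Lipschitz coefficients. Write $\E_{p,x}$ for the expectation under its solution started from $p$ at time $T/2$, and set
\[
H(p,x)=\E_{p,x}\int_{T/2}^Te^{-\rho t}h(t,D(p_t))\,\dd t .
\]
The process $e^{-\rho t}\psi(t,p_t)$ vanishes at times $T/2$ and $T$. It\^o's formula and the definition of $h$ give
\[
H(p,x)=x\,\mathcal I(p,x),\qquad
\mathcal I(p,x)=\E_{p,x}\int_{T/2}^Te^{-\rho t}\,\nabla\psi(t,p_t)\cdot\nabla_yh(t,D(p_t))\,\dd t .
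\]
The function $\mathcal I$ is bounded and continuous. By the chain rule, $\E[\mathcal I(\bar p_{T/2},0)]=I(\psi)$. After decreasing $\bar k$, we have
\begin{equation}\label{eq:pos}
\E[H(\bar p_{T/2},x)]\ge\tfrac12I(\psi)\,x\qquad\text{for } x\in[0,\bar k].
\end{equation}
By \eqref{eq:red} and the Markov property, a path $k^*\in\mathcal K$ defines a strong equilibrium as soon as it maximizes the concave functional
\begin{equation}\label{eq:br}
k\longmapsto\E\big[k_{T/2}\,H(\bar p_{T/2},k^*_{T/2})\big]-\mathcal C(k)
\end{equation}
on $\mathcal K$. Since $H(p,0)=0$ for every $p$, the path $k^*=0$ is a first equilibrium.

\medskip
\noindent\textit{Step 4: A second equilibrium.}
On $\mathcal K$ consider the potential
\[
\cP(k)=\E\int_0^{k_{T/2}}H(\bar p_{T/2},x)\,\dd x-\mathcal C(k),
\]
and let $\cP^*$ be its supremum. By \eqref{eq:pos}, maximal investment gives $\cP^*\ge\frac14I(\psi)\bar k^2-C\varepsilon$. We fix $\varepsilon$ so small that $\cP^*>0=\cP(0)$.

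The functional $\cP$ need not be concave, so we use its lattice structure to find a maximizer. The set $\mathcal K$ is stable under pointwise maximum and minimum. For almost every $t$, the values and derivatives of $k\vee k'$ and $k\wedge k'$ are those of $k$ and $k'$, in some order. Hence
\[
\cP(k\vee k')+\cP(k\wedge k')=\cP(k)+\cP(k').
\]
As $\cP(k\wedge k')\le\cP^*$, it follows that
\[
\cP^*-\cP(k\vee k')\le(\cP^*-\cP(k))+(\cP^*-\cP(k')).
\]
Choose $k^j\in\mathcal K$ with $\cP(k^j)\ge\cP^*-2^{-j}$. Then $\cP(k^j\vee\dots\vee k^{j+l})\ge\cP^*-2^{1-j}$ for all $l$. A monotone sequence in $\mathcal K$ converges pointwise to an element of $\mathcal K$, and its derivatives converge weakly in $L^2$. So $\cP$ is upper semicontinuous along such sequences. Letting $l\to\infty$ and then $j\to\infty$, we find that $k^*=\limsup_jk^j$ maximizes $\cP$. In particular $k^*\ne0$.

At $k^*$, the functionals $\cP$ and \eqref{eq:br} have the same directional derivatives. Since \eqref{eq:br} is concave, $k^*$ maximizes it and defines a second strong equilibrium. The best response to a given externality is unique, so the two externality processes differ.
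\end{proof}

\section{Applications}\label{sec:app}

\subsection{One stock: the effect of the common noise}

For $d=1$ the criterion is the explicit inequality \eqref{eq:1d}. We first apply it to linear decay and proportional noise, the dynamics simulated in \cite{LPW}.

\begin{corollary}\label{cor:noise}
Let $U=(0,\infty)$, $E\subset[0,\infty)$, $D(p)=p$, $b(p)=-\lambda p$ and $\gamma(p)=\nu p$, with $\lambda\ge0$.
\begin{itemize}
\item[$i)$] If $\nu^2\le\rho+2\lambda$, every economy has a unique weak equilibrium from every $p_0\in U$, and it is strong.
\item[$ii)$] If $\nu^2>\rho+2\lambda$, some economy has two strong equilibria from some $p_0\in U$. The same economy has a unique equilibrium from every $p_0\in U$ when the common noise is removed.
\end{itemize}
\end{corollary}

\begin{proof}
Inequality \eqref{eq:1d} reads $\nu^2-2\lambda-\rho\le0$. The last assertion is $i)$ with $\nu=0$.
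\end{proof}

The quantity $\rho+2\lambda-\nu^2$ appears, up to a factor, as a coefficient in the monotonicity example of \cite[Section 4.7]{LPW}. The corollary shows that its sign is a true threshold. For a permanent pollutant without discounting, every positive volatility is above it.

\paragraph{Steep prices and tipping points.}
Without noise, and with $b(p)=-\lambda p$, inequality \eqref{eq:1d} says that
\[
\frac{\dd}{\dd t}\ln D'(p_t)\le\rho+2\lambda
\]
along every feasible path. For a general drift and no noise, suppose that $b(p)+e=0$ and $b'(p)>\rho/2$ for some $(p,e)\in U\times E$. At such a tipping point, \eqref{eq:1d} fails whatever the increasing price.

\paragraph{Concave prices.}
Keep $U$, $E$, $b$ and $\gamma$ as in Corollary \ref{cor:noise}, and let $D(p)=(1+p)^r$ with $0<r\le1$. After division by $D'$, the left-hand side of \eqref{eq:1d} is at most $2\nu^2-\lambda-\rho$. So \eqref{C} holds for the values $\lambda=\rho=0.1$ and $\nu=0.15$ used in \cite{LPW}. Their own cost saturates exponentially, with $D'$ proportional to $e^{-0.1p}$. For that cost the term $\frac12\gamma^2D'''$ makes \eqref{eq:1d} fail at large $p$. This shows that some economy has several equilibria with their climate module. It does not decide the question for the economy that they simulate.

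\paragraph{Noise can also help.}
If $\gamma$ is multiplied by $\nu$, the left-hand side of \eqref{eq:1d} is affine in $\nu^2$. The values of $\nu^2$ that give uniqueness for all economies therefore form an interval, possibly empty. This interval need not contain $0$. Take $U=\R$, $b(p)=\mu\sin p$, $D(p)=p+\varepsilon\sin p$ and $\gamma=\nu$, with $2\mu>\rho>0$ and $0<\varepsilon<1$. For $\nu=0$, \eqref{eq:1d} fails at $p=0$. For $\nu^2=4\mu/\varepsilon$, its left-hand side is at most $-\rho+\varepsilon(2\mu+\rho+\max_E|e|)$, which is negative when $\varepsilon$ is small.

\subsection{Several stocks}

The symmetry in \eqref{C} is a reciprocity relation: stock $i$ must affect the price of pollutant $j$ exactly as stock $j$ affects the price of pollutant $i$.

Suppose in addition that $\gamma\gamma^\top=G^{-1}$. Then $L_e=\frac12\Delta_G+Y_e$, where $\Delta_G$ is the Laplace--Beltrami operator of $G=\nabla D$ and $Y_e$ is a vector field. By Bochner's formula, \eqref{C} becomes
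\[
\mathrm{Ric}_G(v,v)-2\langle\nabla_vY_e,v\rangle_G\ge-\rho|v|_G^2\qquad\text{for all } v\in\R^d,\ e\in E ,
\]
where $\nabla_v$ is the covariant derivative.

The proof of Lemma \ref{lem:dual} shows what is lost by driving two equilibria with the same noise: $\cQ_e$ increases by $\|\gamma R^*\|_G^2$. For a simple example, take $d=2$, $D(p)=p$ and $b(p)=-\lambda p$ with $\lambda\ge0$, and let $\gamma(p)$ be $\nu$ times the rotation of angle $p^1$. Condition \eqref{C} holds for every $\nu>0$, whereas the estimate with $R=0$ requires $2\nu^2\le\rho+2\lambda$.

\subsection{Prices that lag behind emissions}

Theorem \ref{thm:main} assumes that each stock has its own emission. Climate models also contain variables, such as temperature, that emissions reach only indirectly. We treat these in the linear case. Let $E$ be a compact interval with non-empty interior, and consider
\[
\dd p_t=(\Lambda p_t+e_tv)\,\dd t+\gamma\,\dd B_t,\qquad D(p)=c\cdot p .
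\]
Here $v,c\in\R^d$, the matrix $\gamma$ is constant, and the eigenvalues of $\Lambda$ have real parts less than $\rho/2$. Emissions are scalar, and economies and equilibria are defined as before. Let $m(t)=e^{-\rho t/2}\,c\cdot e^{t\Lambda}v$ be the discounted impulse response. The criterion below is the positive definiteness familiar from models of price impact \cite{GSS}.

\begin{proposition}
For this module, statements (b) and (c) of Theorem \ref{thm:main} are each equivalent to
\[
\hat m(\omega):=\int_0^\infty m(t)\cos(\omega t)\,\dd t\ge0\qquad\text{for all }\omega\in\R .
\]
They fail if $c\cdot v=0$ and $m$ is not identically zero.
\end{proposition}

\begin{proof}
For a real function $w\in L^2(\R)$ with Fourier transform $\hat w$, set
\[
Q(w)=\iint_{s<t}m(t-s)w(s)w(t)\,\dd s\,\dd t=\frac1{2\pi}\int_\R\hat m(\omega)|\hat w(\omega)|^2\,\dd\omega .
\]
Suppose that $\hat m\ge0$. The proof of Proposition \ref{prop:ex} is unchanged. In the proof of Proposition \ref{prop:uni}, take $O^s=I$. The left-hand side of \eqref{eq:mono} is then $\E[Q(w)]\ge0$, with $w(t)=e^{-\rho t/2}u_t\ind_{[0,T]}(t)$. This gives (b).

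Suppose that $\hat m$ takes a negative value. Then $Q(w_0)<0$ for some $w_0\in C_c^\infty((1,\infty))$. Since $m$ decays at infinity, $Q$ is negative definite on the span of $d+1$ widely spaced translates of $w_0$ to the right. This span contains a non-zero $w$ that satisfies the $d$ linear equations
\[
\int e^{-\rho t/2}w(t)\,e^{t\Lambda^\top}c\,\dd t=0 .
\]
Choose $T$ beyond the support of $w$, and an interior point $e_0$ of $E$. Consider the economy
\[
\dd k_t=\ind_{\{t\le1\}}a_t\,\dd t,\quad k_0=0,\quad a_t\in[0,\bar k],\qquad
\phi=e_0+e^{\rho t/2}w(t)k,\qquad f=-\frac\varepsilon2a^2,
\]
with $\bar k$ so small that $\phi\in E$. If all countries build the deterministic capital $x$, the expected charge on one unit of capital is
\[
\E\Big[\int_1^Te^{-\rho t/2}w(t)\,c\cdot p_t\,\dd t\ \Big|\ \cG_1\Big]=C_0+x\,Q(w).
\]
The constant $C_0$ is deterministic, because the linear equations remove the dependence on $p_1$. Take $g(k)=e^{\rho T}C_0k$ and $0<\varepsilon\le-Q(w)$. The net return on capital is then $-xQ(w)$. Both $a=0$ and $a=\bar k\ind_{[0,1]}$ are strong equilibria, so (c) fails.

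Finally, if $\hat m\ge0$, then $t\mapsto m(|t|)$ is a continuous positive definite function. Hence $|m(t)|\le m(0)=c\cdot v$, which proves the last assertion.
\end{proof}

\end{document}
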